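\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\innp}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vvv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\tP}{\widetilde{P}}

\begin{document}

\begin{center}
{\Large A short convergence proof for eigenvalue maximization\\
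with entropic smoothing and truncated gradients}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hendrych, Besan\c{c}on and Pokutta bound the error of the Frank-Wolfe method on the entropically smoothed minimum eigenvalue, with exact and with truncated gradients.
We prove both guarantees by one short, self-contained argument.
The gradient formula and the smoothness constant come from a single application of Cauchy-Schwarz, without differentiating a matrix function.
Truncation is handled by one line of positivity, without estimating the gradient error.
This line also shows that truncation costs only a relative error, and it improves the original truncation term by a factor of at least four.
Two conventions left implicit in the original statements are made explicit and shown to be needed.
We also give a proof in a few lines of the same authors' separation bound for integral instances.
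\end{abstract}

\section{Introduction}\label{sec:introduction}

The subject of this paper is the concave maximization problem
\begin{align}
g^* = \max_{\vx} \; & g(\vx) := \lambda_{\min}(M(\vx)) \label{eq:problem}\\
\text{s.t. } & \vx \in \Xset, \nonumber
\end{align}
where $\Xset \subseteq [0,1]^m$ is nonempty, compact and convex, and
\begin{align*}
M(\vx) = C + \sum_{k=1}^m x_k \vm_k \vm_k^\intercal
\end{align*}
for a positive semi-definite matrix $C$ and vectors $\vm_k \in \R^n$, $n \geq 2$.
The continuous relaxations of E-optimal design and of maximum algebraic connectivity have this form.
Requiring $\vx$ to be binary can only lower $g^*$, so upper bounds on $g^* - g(\vx)$ remain valid relative to the binary optimum.

Hendrych, Besan\c{c}on and Pokutta \cite{HBP} solve \eqref{eq:problem} inside a branch-and-bound tree by running the \emph{Frank-Wolfe (FW)} method \cite{FW} on a log-sum-exp approximation of $g$.
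Their main guarantee is a convergence bound for this scheme, stated for exact gradients \cite[Theorem~1]{HBP} and for gradients built from the smallest eigenpairs only \cite[Theorem~2]{HBP}.
Its proof imports the calculus of spectral functions and treats the truncated gradient as a perturbation of the exact one.
We show that neither is necessary.

Section~\ref{sec:smoothing} states the guarantee for exact gradients, followed by the only lemma we need.
Section~\ref{sec:truncation} covers truncated gradients and Section~\ref{sec:integral} integral instances.
Theorems~\ref{thm:exact}--\ref{thm:gap} carry the same numbers as their counterparts in \cite{HBP}.
The proofs are collected in Appendix~\ref{app:proofs}, and Appendix~\ref{app:examples} contains two examples that delimit the statements.

\paragraph{Contributions}
We prove the convergence guarantee, including the smoothness assertion, from the spectral theorem and elementary calculus.
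Our main observation is that the discarded eigenpairs contribute a positive semi-definite matrix to the gradient.
They can therefore be dropped from the one inequality the analysis needs, and the gradient error never has to be estimated.
To our knowledge, this argument and the resulting bound \eqref{eq:relative} are new.
Table~\ref{tab:comparison} lists what is replaced.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{p{0.2\textwidth}p{0.4\textwidth}p{0.27\textwidth}}
\toprule
Step & In \cite{HBP} & Here \\
\midrule
Gradient and smoothness & derivatives of spectral functions \cite{Lewis} and a Hessian bound \cite{Nesterov07}, both cited & Cauchy-Schwarz and two scalar inequalities \\[1mm]
Truncation & a trace-norm lemma, an oracle-error lemma, two error terms per iteration & the line \eqref{eq:positivity} \\[1mm]
FW rate & cited for exact gradients, derived again with errors & one recursion with no truncation term \\[1mm]
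Integral gap & minimal polynomials, conjugates and resultants & one integer matrix \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two sets of proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Related work}
Spectral truncation goes back to d'Aspremont \cite{dAspremont}, who bounds the norm of the gradient error, as does \cite{HBP}.
FW with inexact oracles or smoothed objectives is analyzed in \cite{Jaggi,Lan,Yurtsever}, and our telescoping step is the standard one, see \cite[Theorem~3]{Lan}.
Relative guarantees that rest on nonnegative data are familiar from fractional covering \cite{PST}.

The smoothness estimate in Lemma~\ref{lem:smooth} is due to Nesterov \cite{Nesterov07}, who bounds the Hessian through a power series and trace inequalities for matrix powers.
A second known route applies the quantum Pinsker inequality to the symmetrized relative entropy, see e.g.\ \cite[Lemma~5.12]{Abbas}.
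That inequality is usually derived from data processing.
Schmitt \cite{Schmitt} recently obtained it from Cauchy-Schwarz and the existence of tracial joint spectral measures.
We follow the second route but replace Pinsker's inequality by a direct computation, whose ingredients are known.
Expanding in two eigenbases is the classical proof of Klein's inequality \cite{Carlen}, of which \eqref{eq:tangent} is an instance.
The same expansion underlies the distributions of Nussbaum and Szko\l{}a \cite{NS}, which Salazar \cite{Salazar} uses to bound symmetrized entropies from below.
The weighted Cauchy-Schwarz step is the one that compares trace distance with quantum $\chi^2$-divergences \cite{Temme}.
Finally, the integrality fact behind Theorem~\ref{thm:gap} is a standard device, used for instance by L\"uck \cite{Lueck}.

\subsection*{Notation}
We write $\Sym_n$ for the real symmetric $n \times n$ matrices, with inner product $\innp{X}{Y} = \Tr(XY)$ and eigenvalues $\lambda_1(X) \leq \dots \leq \lambda_n(X)$.
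The spectral norm is $\norm{\cdot}_2$, vectors carry the Euclidean norm, and $D > 0$ is any upper bound on the diameter of $\Xset$.
The matrix $A \in \R^{m \times n}$ has rows $\vm_k^\intercal$, and $M_0(\vh) = M(\vh) - C$ is the linear part of $M$.
We fix any $K > 0$ with $\norm{M_0(\vh)}_2 \leq K \norm{\vh}$ for all $\vh \in \R^m$.
Since $2M_0(\vh) = M(\vh) - M(-\vh)$, one may take for $K$ the constant $\norm{M}_{\mathrm{op}} = \max_{\norm{\vx} = 1} \norm{M(\vx)}_2$ of \cite{HBP}.

\section{Convergence for the smoothed eigenvalue}\label{sec:smoothing}

Let $\mu > 0$ and let $X \in \Sym_n$ have orthonormal eigenvectors $\vu_i$ for its eigenvalues $\lambda_i = \lambda_i(X)$.
The smoothed minimum eigenvalue and its density matrix are
\begin{align*}
f_\mu(X) = -\mu \log\Big(\frac1n \sum_{i=1}^n e^{-\lambda_i/\mu}\Big), \qquad
P_\mu(X) = \sum_{i=1}^n p_i \vu_i \vu_i^\intercal, \qquad
p_i = \frac{e^{-\lambda_i/\mu}}{\sum_{j} e^{-\lambda_j/\mu}}.
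\end{align*}
Put $g_\mu(\vx) = f_\mu(M(\vx))$.
The average inside the logarithm lies between $e^{-\lambda_1/\mu}/n$ and $e^{-\lambda_1/\mu}$, so
\begin{align}\label{eq:sandwich}
g \leq g_\mu \leq g + \mu \log n.
\end{align}
From any $\vx_0 \in \Xset$, the FW iterates are
\begin{align}\label{eq:fw}
\vvv_t \in \argmax_{\vvv \in \Xset}\, \innp{\nabla g_\mu(\vx_t)}{\vvv}, \qquad
\vx_{t+1} = \vx_t + \gamma_t(\vvv_t - \vx_t), \qquad
\gamma_t = \frac{2}{t+2}.
\end{align}

\begin{theorem}[Exact gradients]\label{thm:exact}
Let $\varepsilon > 0$ and $\mu = \varepsilon/(2 \log n)$.
Then $\nabla g_\mu$ is Lipschitz with constant $L = K^2/\mu$, and $g^* - g(\vx_t) \leq \varepsilon$ for all $t \geq 8K^2D^2 \log n/\varepsilon^2$.
In particular, if $t \geq 1$ and $\varepsilon$ is matched to $t$ by $\varepsilon = KD\sqrt{8 \log n/t}$, then
\begin{align}\label{eq:rate}
g^* - g(\vx_t) \leq KD\sqrt{\frac{8 \log n}{t}}.
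\end{align}
On the hypersimplex $\{\vx \in [0,1]^m : \sum_k x_k = N\}$ one can take $D = \sqrt{2N}$, and the right-hand side is then $4K\sqrt{N \log n/t}$.
\end{theorem}

In \cite{HBP}, the matching of $\varepsilon$ and $t$ is made in the proof and omitted from the statement.
It is needed: for fixed $\mu$, inequality \eqref{eq:rate} can fail for large $t$ (Example~\ref{ex:matching}).

Everything we use about the smoothing, beyond \eqref{eq:sandwich}, is contained in the next lemma.

\begin{lemma}[Gradient and smoothness]\label{lem:smooth}
For all $\mu > 0$ and $X, Y, B \in \Sym_n$,
\begin{align}
f_\mu(Y) - f_\mu(X) &\leq \innp{P_\mu(X)}{Y - X}, \label{eq:tangent}\\
|\innp{P_\mu(X) - P_\mu(Y)}{B}| &\leq \norm{Y - X}_2 \norm{B}_2/\mu. \label{eq:lipschitz}
\end{align}
Moreover, $g_\mu$ is differentiable with $\innp{\nabla g_\mu(\vx)}{\vh} = \innp{P_\mu(M(\vx))}{M_0(\vh)}$, and $\nabla g_\mu$ is Lipschitz with constant $L = K^2/\mu$.
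\end{lemma}

\section{Convergence with truncated gradients}\label{sec:truncation}

Let $p_i$ and $\vu_i$ belong to $X = M(\vx)$.
If only the $r$ smallest eigenpairs are kept, $1 \leq r \leq n$, the discarded weight and the renormalized density matrix are
\begin{align*}
\tau_r(\vx) = \sum_{i > r} p_i, \qquad
\tP_r(\vx) = \frac{1}{1 - \tau_r(\vx)} \sum_{i \leq r} p_i \vu_i \vu_i^\intercal.
\end{align*}
The truncated gradient has the entries $\innp{\tP_r(\vx)}{\vm_k \vm_k^\intercal}$.
Using it in \eqref{eq:fw}, at level $r_t$ in iteration $t$, amounts to choosing
\begin{align}\label{eq:oracle}
\vvv_t \in \argmax_{\vvv \in \Xset}\, \innp{\tP_{r_t}(\vx_t)}{M(\vvv)}.
\end{align}
The oracle error of \cite{HBP} is $\delta_r(\vx) = 2\norm{A}_2^2\, \tau_r(\vx)$.

\begin{theorem}[Truncated gradients]\label{thm:truncated}
Let $\mu > 0$ and $L = K^2/\mu$.
Run FW with the choice \eqref{eq:oracle}, and suppose that $\tau_{r_t}(\vx_t) \leq \bar\tau$ for all $t$.
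Then, for every $T \geq 1$,
\begin{align}\label{eq:relative}
g^* - g(\vx_T) \leq \mu \log n + \frac{2LD^2}{T+1} + \bar\tau\,\big(g^* - \lambda_{\min}(C)\big).
\end{align}
In particular, if $\delta_{r_t}(\vx_t) \leq \bar\delta$ for all $t$, then
\begin{align}\label{eq:additive}
g^* - g(\vx_T) \leq \mu \log n + \frac{2LD^2}{T+1} + \frac{\bar\delta}{2}.
\end{align}
\end{theorem}

Theorem~2 of \cite{HBP} is \eqref{eq:additive} with the larger last term $2\bar\delta$.
The factor $\norm{A}_2^2$ in $\delta_r$ is printed there as $\norm{M}_{\mathrm{op}}^2$.
The accompanying proof uses it as a bound on $\sum_k (\vm_k^\intercal \vu)^2$ over unit vectors $\vu$, that is, as $\norm{A}_2^2$, and we follow this reading.
If the symbol is instead given the meaning it has in Theorem~\ref{thm:exact}, then \eqref{eq:relative} still implies the printed bound whenever $g^* - \lambda_{\min}(C) \leq 4\norm{M}_{\mathrm{op}}^2$.
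Without some such condition that reading is false (Example~\ref{ex:tight}).

The weights $p_i$ are non-increasing, so $\tau_r \leq 1 - r/n$ at every point.
As $\lambda_{\min}(C) \geq 0$, inequality \eqref{eq:relative} gives a guarantee that needs no information on spectral gaps.

\begin{corollary}[Fixed share of the spectrum]\label{cor:share}
If $r_t \geq r$ for all $t$, then for every $T \geq 1$,
\begin{align*}
g(\vx_T) \geq \frac{r}{n}\, g^* - \mu \log n - \frac{2LD^2}{T+1}.
\end{align*}
\end{corollary}

Example~\ref{ex:tight} also shows that the factor $r/n$ cannot be increased.

\section{Separation for integral instances}\label{sec:integral}

The last result is independent of the convergence analysis.
It bounds how close the objective values of two binary solutions can be when the data are integral.

\begin{theorem}[Gap between integral values]\label{thm:gap}
Let $X, Y \in \Sym_n$ be positive semi-definite integer matrices of trace at most $T_l$, with $\delta := \lambda_{\min}(X) - \lambda_{\min}(Y) > 0$.
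Let $d$ be the degree of the greatest common divisor of their characteristic polynomials.
Then
\begin{align*}
\delta \geq T_l^{-(n^2 - nd - 1)}.
\end{align*}
\end{theorem}

Theorem~3 of \cite{HBP} is the case where $X$ and $Y$ are the matrices of an optimal and a non-optimal completion at a node $l$ with remaining budget $N_l$.
There $T_l$ is the trace of the fixed part plus the $N_l$ largest values of $\norm{\vm_k}^2$ among the free indices, which bounds the trace of every completion.

\section{Conclusion}

The convergence of FW on the smoothed minimum eigenvalue rests on one Cauchy-Schwarz inequality, one positivity inequality and the usual telescoping sum.
Arguing by positivity shortens the treatment of truncated gradients and also strengthens it: discarding a share $\bar\tau$ of the spectral weight costs at most the same share of the optimal value.
Our worst-case example uses a specially built polytope, and we do not know the best factor in Corollary~\ref{cor:share} for the hypersimplex.

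\begin{thebibliography}{99}

\bibitem{Abbas}
Abbas, A., Cerrato, N., Escudero Guti\'errez, F., Grinko, D., Mele, F.~A., and Sinha, P.
Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances.
arXiv:2509.09813, 2025.

\bibitem{Carlen}
Carlen, E.
Trace inequalities and quantum entropy: an introductory course.
In \emph{Entropy and the Quantum}, Contemporary Mathematics 529, pp.~73--140, 2010.

\bibitem{dAspremont}
d'Aspremont, A.
Smooth optimization with approximate gradient.
\emph{SIAM Journal on Optimization}, 19(3):1171--1183, 2008.

\bibitem{FW}
Frank, M. and Wolfe, P.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{HBP}
Hendrych, D., Besan\c{c}on, M., and Pokutta, S.
Discrete eigenvalue optimization from entropic smoothing and first-order methods.
arXiv:2608.27024, 2026.

\bibitem{Jaggi}
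Jaggi, M.
Revisiting Frank-Wolfe: projection-free sparse convex optimization.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem{Lan}
Lan, G.
The complexity of large-scale convex programming under a linear optimization oracle.
arXiv:1309.5550, 2013.

\bibitem{Lewis}
Lewis, A.~S.
Derivatives of spectral functions.
\emph{Mathematics of Operations Research}, 21(3):576--588, 1996.

\bibitem{Lueck}
L\"uck, W.
Approximating $L^2$-invariants by their finite-dimensional analogues.
\emph{Geometric and Functional Analysis}, 4:455--481, 1994.

\bibitem{Nesterov07}
Nesterov, Y.
Smoothing technique and its applications in semidefinite optimization.
\emph{Mathematical Programming}, 110:245--259, 2007.

\bibitem{Nesterov18}
Nesterov, Y.
Complexity bounds for primal-dual methods minimizing the model of objective function.
\emph{Mathematical Programming}, 171:311--330, 2018.

\bibitem{NS}
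Nussbaum, M. and Szko\l{}a, A.
The Chernoff lower bound for symmetric quantum hypothesis testing.
\emph{Annals of Statistics}, 37(2):1040--1057, 2009.

\bibitem{PST}
Plotkin, S.~A., Shmoys, D.~B., and Tardos, \'E.
Fast approximation algorithms for fractional packing and covering problems.
\emph{Mathematics of Operations Research}, 20(2):257--301, 1995.

\bibitem{Salazar}
Salazar, D.~S.~P.
Symmetric Petz-R\'enyi relative entropy uncertainty relation.
arXiv:2402.01390, 2024.

\bibitem{Schmitt}
Schmitt, L.
Relative entropy representations via tracial joint spectral measures.
arXiv:2609.12547, 2026.

\bibitem{Temme}
Temme, K., Kastoryano, M.~J., Ruskai, M.~B., Wolf, M.~M., and Verstraete, F.
The $\chi^2$-divergence and mixing times of quantum Markov processes.
\emph{Journal of Mathematical Physics}, 51:122201, 2010.

\bibitem{Yurtsever}
Yurtsever, A., Fercoq, O., Locatello, F., and Cevher, V.
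A conditional gradient framework for composite convex minimization with applications to semidefinite programming.
In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of the results}\label{app:proofs}

Lemma~\ref{lem:smooth} becomes a statement about scalars once we index rows by the eigenvectors of $X$ and columns by those of $Y$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Take orthonormal eigendecompositions $X = \sum_i a_i \vu_i \vu_i^\intercal$ and $Y = \sum_j b_j \vw_j \vw_j^\intercal$.
Let $p_i$ and $q_j$ be the corresponding eigenvalues of $P = P_\mu(X)$ and $Q = P_\mu(Y)$, and put $H = Y - X$ and $\kappa = f_\mu(Y) - f_\mu(X)$.
By definition, $np_i = e^{(f_\mu(X) - a_i)/\mu}$ and $nq_j = e^{(f_\mu(Y) - b_j)/\mu}$, so $b_j - a_i - \kappa = \mu \log(p_i/q_j)$.

Write $c_{ij} = \vu_i^\intercal \vw_j$, and $B_{ij} = \vu_i^\intercal B \vw_j$ for any $B \in \Sym_n$.
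Then $\innp{B}{B'} = \sum_{i,j} B_{ij} B'_{ij}$ by orthonormality, and
\begin{align*}
P_{ij} = p_i c_{ij}, \qquad Q_{ij} = q_j c_{ij}, \qquad (H - \kappa I)_{ij} = \mu\, c_{ij} \log(p_i/q_j).
\end{align*}
The inequality $p \log(p/q) \geq p - q$ now gives \eqref{eq:tangent}:
\begin{align*}
\innp{P}{H} - \kappa
= \mu \sum_{i,j} c_{ij}^2\, p_i \log\frac{p_i}{q_j}
\geq \mu \sum_{i,j} c_{ij}^2 (p_i - q_j)
= \mu \Tr(P - Q) = 0.
\end{align*}

Next, $2(p - q)^2/(p + q) \leq (p - q)\log(p/q)$ for $p, q > 0$, because the mean of the convex function $1/s$ between $p$ and $q$ is at least its value at the midpoint.
By Cauchy-Schwarz,
\begin{align}\label{eq:cs}
\innp{P - Q}{B}^2
\leq \sum_{i,j} \frac{2(p_i - q_j)^2}{p_i + q_j}\, c_{ij}^2 \cdot \sum_{i,j} \frac{p_i + q_j}{2}\, B_{ij}^2
\leq \frac{\innp{P - Q}{H}}{\mu}\, \norm{B}_2^2.
\end{align}
Indeed, the first sum is at most $\innp{P - Q}{H - \kappa I}/\mu = \innp{P - Q}{H}/\mu$, and the second equals $\frac12 \sum_i p_i \norm{B\vu_i}^2 + \frac12 \sum_j q_j \norm{B\vw_j}^2$.
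The choice $B = H$ shows $\innp{P - Q}{H} \leq \norm{H}_2^2/\mu$.
Inserting this into \eqref{eq:cs} gives \eqref{eq:lipschitz}.

Finally, \eqref{eq:tangent} for $(X,Y)$ and for $(Y,X)$ yields
\begin{align*}
0 \leq \innp{P}{H} - \kappa \leq \innp{P - Q}{H} \leq \norm{H}_2^2/\mu.
\end{align*}
Hence $f_\mu$ is differentiable at $X$ with gradient $P$, which gives the formula for $\nabla g_\mu$.
The Lipschitz bound is \eqref{eq:lipschitz} with $X = M(\vx)$, $Y = M(\vy)$ and $B = M_0(\vh)$ for unit vectors $\vh$.
\end{proof}

For Theorem~\ref{thm:truncated}, we measure progress towards a lowered target, which the truncated oracle reaches in every iteration.

\begin{proof}[Proof of Theorem~\ref{thm:truncated}]
Let $\vx^*$ solve \eqref{eq:problem} and let $\lambda_C = \lambda_{\min}(C)$.
Since $\Xset \subseteq [0,1]^m$, we have $C \preceq M(\vx) \preceq C + A^\intercal A$ on $\Xset$, and hence $0 \leq g^* - \lambda_C \leq \norm{A}_2^2$.
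Define the target $G = g^* - \bar\tau(g^* - \lambda_C)$ and $h_t = G - g_\mu(\vx_t)$.

Fix $t$ and abbreviate $P = P_\mu(M(\vx_t))$, $\tP = \tP_{r_t}(\vx_t)$ and $\tau = \tau_{r_t}(\vx_t)$.
The discarded part $P - (1 - \tau)\tP$ is positive semi-definite with trace $\tau$, and $M(\vvv_t) \succeq \lambda_C I$.
By \eqref{eq:oracle}, $\innp{\tP}{M(\vvv_t)} \geq \innp{\tP}{M(\vx^*)} \geq g^*$.
Therefore
\begin{align}\label{eq:positivity}
\innp{P}{M(\vvv_t)} \geq (1 - \tau)\innp{\tP}{M(\vvv_t)} + \tau\lambda_C \geq (1 - \tau)g^* + \tau\lambda_C \geq G.
\end{align}
As $f_\mu(0) = 0$, inequality \eqref{eq:tangent} with $Y = 0$ gives $\innp{P}{M(\vx_t)} \leq g_\mu(\vx_t)$.
Subtracting, $\innp{\nabla g_\mu(\vx_t)}{\vvv_t - \vx_t} \geq h_t$.
We integrate the $L$-Lipschitz gradient along the step:
\begin{align}\label{eq:step}
h_{t+1} \leq h_t - \int_0^{\gamma_t} (h_t - sLD^2)\, ds = (1 - \gamma_t)h_t + \frac{\gamma_t^2 LD^2}{2}.
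\end{align}
With $\gamma_t = 2/(t+2)$ this gives $(t+1)(t+2)h_{t+1} \leq t(t+1)h_t + 2LD^2$, whatever the sign of $h_t$.
Summing over $0 \leq t < T$ yields $h_T \leq 2LD^2/(T+1)$, and \eqref{eq:sandwich} turns this into \eqref{eq:relative}.
For \eqref{eq:additive}, take $\bar\tau = \sup_t \tau_{r_t}(\vx_t)$, so that $\bar\tau(g^* - \lambda_C) \leq \bar\tau\norm{A}_2^2 \leq \bar\delta/2$.
\end{proof}

Theorem~\ref{thm:exact} is the case in which nothing is discarded.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Smoothness is part of Lemma~\ref{lem:smooth}.
With $r_t = n$ and $\bar\tau = 0$, inequality \eqref{eq:relative} reads
\begin{align*}
g^* - g(\vx_t) \leq \frac{\varepsilon}{2} + \frac{4K^2D^2 \log n}{\varepsilon(t+1)},
\end{align*}
which is at most $\varepsilon$ for $t \geq 8K^2D^2 \log n/\varepsilon^2$.
On the hypersimplex, $\norm{\vx - \vy}^2 \leq \sum_k (x_k + y_k) = 2N$.
\end{proof}

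The same proof covers FW with exact line search or with the short-step rule.
Both gain at least the maximum over $\gamma \in [0,1]$ of $\gamma\innp{\nabla g_\mu(\vx_t)}{\vvv_t - \vx_t} - \gamma^2LD^2/2$, so \eqref{eq:step} still holds.

\medskip
Theorem~\ref{thm:gap} follows by evaluating the characteristic polynomial of one matrix at the other.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $a_i = \lambda_i(X)$ and $b_j = \lambda_j(Y)$.
These lie in $[0, T_l]$, and $T_l \geq 1$ because $\Tr X$ is a positive integer.
Let $\chi$ be the characteristic polynomial of $X$.
The integer matrix $\chi(Y)$ has the eigenvalues $\omega_j = \prod_i (b_j - a_i)$, and at least $d$ of them vanish by the definition of $d$.
All satisfy $|\omega_j| \leq T_l^n$, and $0 < |\omega_1| \leq \delta\, T_l^{n-1}$ since $b_1 = a_1 - \delta < a_i$ for every $i$.
Up to sign, the product of the nonzero $\omega_j$ is the lowest nonzero coefficient of the characteristic polynomial of $\chi(Y)$, hence a nonzero integer.
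Thus
\begin{align*}
1 \leq \delta\, T_l^{n-1} \cdot T_l^{n(n-d-1)} = \delta\, T_l^{n^2 - nd - 1},
\end{align*}
as claimed.
\end{proof}

\section{Additional examples}\label{app:examples}

Neither example is used in the proofs above.
The first shows that \eqref{eq:rate} requires $\mu$ to depend on $t$.

\begin{example}\label{ex:matching}
Let $M(\vx) = \Diag(x_1, 2x_2)$ on the hypersimplex with $m = 2$ and $N = 1$, and fix $\mu > 0$.
The unique maximizer of $g$ is $\vx^* = (2/3, 1/3)$, where the density matrix is $I/2$ and $\nabla g_\mu(\vx^*) = (1/2, 1)$.
If \eqref{eq:rate} held for all $t$, then $\vx_t \to \vx^*$, and so $\vvv_t = (0,1)$ for all large $t$.
From then on, each step multiplies the first coordinate by $t/(t+2)$.
That coordinate tends to $0$, a contradiction.
\end{example}

The second is modeled on Nesterov's counterexample for FW with subgradients \cite{Nesterov18}.
It shows that Corollary~\ref{cor:share} is tight and explains the choice of norm in $\delta_r$.

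\begin{example}\label{ex:tight}
Let $m = n$, $1 \leq r < n$, $r/n < \theta < 1$ and $M(\vx) = s\Diag(\vx)$ with $s > 0$.
Let $\Xset$ be the convex hull of $(\theta, \dots, \theta)$ and the binary vectors with exactly $r$ ones, so that $g^* = s\theta$.
Start at one of these binary vectors, take $r_t = r$, and use coordinate vectors as eigenvectors.
The truncated gradient is positive on $r$ coordinates and zero elsewhere, so $\vvv_t$ is the indicator vector of those coordinates.
Every iterate therefore has coordinate sum $r$, and
\begin{align*}
g(\vx_T) \leq \frac{sr}{n} = \frac{r}{n\theta}\, g^* \qquad \text{for all } \mu \text{ and } T.
\end{align*}
Letting $T \to \infty$, then $\mu \to 0$, then $\theta \to 1$ shows that the factor $r/n$ is best possible.

Here $\norm{M}_{\mathrm{op}} = s$ while $\norm{A}_2 = \sqrt{s}$.
If $\delta_r$ were defined with the former norm, $\bar\delta = 2s^2$ would be admissible.
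With $\mu = s^2$ and $T \to \infty$, a bound with last term $2\bar\delta$ would then give $s(\theta - r/n) \leq s^2(\log n + 4)$, which fails for small $s$.
\end{example}

\end{document}
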